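# The matrix–vector cost of an unknown channel in real phase retrieval

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimal spectral methods for phase retrieval of Maillard, Krzakala, Lu and Zdeborová are built from the observation channel. We ask how far one can go without knowing it. We work with real signals in dimension $n$, $\alpha n$ measurements, and algorithms that access the sensing matrix through adaptive matrix–vector products. For a fixed channel with finitely many outputs and a bi-orthogonally invariant matrix with bounded spectrum, an averaged power of the linearized message-passing matrix achieves weak recovery down to the known-channel threshold, using $O(\log n)$ products. The situation changes when the alphabet grows. For Gaussian matrices and $N$ one-bit detectors of unknown polarities, the number of products required above the threshold is $\exp\Theta(N\log(2\alpha)/\alpha^2)$. This holds when $\alpha\le\sqrt N$, $N$ is at most a small power of $n$, and the exponent lies between $\log\log n$ and a small multiple of $\log n$. The lower bound allows unlimited computation between products and uses no hardness conjecture.

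## 1 Introduction

### 1.1 Setting and related works

In real phase retrieval, a signal $X^\star\in\mathbb R^n$ is estimated from a sensing matrix $\Phi\in\mathbb R^{m\times n}$ and conditionally independent observations
$$y_\mu\sim P_{\rm out}(\cdot\,|\,z_\mu),\qquad z=\Phi X^\star/\sqrt n,$$
where the *channel* $P_{\rm out}$ depends only on $|z_\mu|$. We take $X^\star$ independent of $\Phi$, with $|X^\star|^2=n$, and write $\alpha=m/n$ and $W=\Phi\Phi^\top/n$. The overlap of an estimator is $q(\hat x)=\langle\hat x,X^\star\rangle^2/(n|\hat x|^2)$. *Weak recovery* means that $q(\hat x)$ exceeds a positive constant with probability tending to one (w.h.p.).

**Hypothesis 1 (Sensing matrix).** *The law of $\Phi$ is invariant under left and right multiplication by orthogonal matrices. There are a constant $C_0$ and a deterministic $\kappa=\kappa_n$ such that, w.h.p.,*
$$\big|\tfrac1m\operatorname{Tr}W-1\big|\le n^{-1/2},\qquad \|W\|\le C_0\alpha,\qquad \tfrac1m\operatorname{Tr}(W-I)^2=(1+o(1))\kappa .$$

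Matrices with i.i.d. standard Gaussian entries and $\alpha\ge1$ satisfy this with $\kappa=\alpha$. Let $G$ be standard normal, let $Y\sim P_{\rm out}(\cdot|G)$ have law $\pi$, and put
$$v(y)=\mathbb E[G^2\,|\,Y=y],\qquad \chi=\operatorname{Var}v(Y)\le2,\qquad s=\kappa\chi .$$
Maillard, Krzakala, Lu and Zdeborová [MKLZ20] derived two spectral methods. One is the linearized message-passing matrix
$$M^{\rm(LAMP)}=(W-I)\operatorname{Diag}\big(v(y_\mu)-1\big),\tag{1}$$
and the other is a Bethe Hessian with preprocessing function $1-1/v$. They predicted that both achieve weak recovery when $s>1$. Both require the function $v$, and the case of a mismatched channel is left open at the end of their paper.

For a known channel, the threshold $s=1$ of spectral methods was established for Gaussian matrices in [LL20, MM19, LAL19]. Zhang, Ji, Venkataramanan and Mondelli [ZJVM26] reached it for orthogonally invariant matrices. Under regularity assumptions, they also show that a method built from a fixed centered function $T$ succeeds if
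$$\kappa\,\mathbb E[T(Y)v(Y)]^2>\mathbb E[T(Y)^2].\tag{2}$$
In noiseless Gaussian phase retrieval, randomly initialized message passing achieves weak recovery within $O(\log n)$ iterations [CSX26]. Estimators that do not use the channel include sliced average variance estimation [CW91] and the U-statistics of [DLB25]. The latter attain the optimal order of the sample size for a fixed link function, without identifying the threshold constant.

On the side of lower bounds, [CMW20, MW22] prove that message passing is optimal among first-order methods with a fixed number of iterations. Simchowitz, El Alaoui and Recht [SER18] prove that finding the spike of a Wigner matrix takes $\Omega(\log n)$ adaptive products. We use their model of computation. An *algorithm with $Q$ products* sees $y$ and makes $Q$ adaptive, possibly randomized, requests for exact vectors $\Phi w$ or $\Phi^\top u$. Its other computations are unrestricted. This covers gradient methods, approximate message passing, and Krylov implementations of spectral methods, including those that learn their preprocessing along the way.

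### 1.2 Main results

Our hard example is one-bit phase retrieval with $N$ detectors. Let $z_\circ\approx0.674$ be the median of $|G|$, and let $\sigma\in\{\pm1\}^N$ be a vector of polarities. Each measurement goes to an independent, uniformly chosen detector $k_\mu$, and one observes
$$y_\mu=(k_\mu,b_\mu),\qquad b_\mu=\sigma_{k_\mu}\operatorname{sign}(|z_\mu|-z_\circ).\tag{3}$$
Here $v(k,b)=1+\sqrt\chi\,\sigma_kb$, with $\chi\approx0.735$. If $\sigma$ is known, this is a fixed binary channel. Its threshold for Gaussian matrices is then $\alpha_{\rm WR}=1/\chi\approx1.36$, whatever $N$ is. If $\sigma$ is unknown, the difficulty is governed by
$$\mathcal E=N\log(2\alpha)/\alpha^2 .$$

**Theorem 2 (Lower bound).** *There is an absolute $c>0$ with the following property. Let $\Phi$ have i.i.d. standard Gaussian entries, let $X^\star$ be uniform on the sphere of radius $\sqrt n$ or on $\{\pm1\}^n$, and let the channel be (3) with $\sigma$ uniform and unknown. Assume that $\alpha\ge1$, that $\alpha,N,Q\le n^{1/200}$, and that $\mathcal E\to\infty$. If $Q\le e^{c\mathcal E}$, then every algorithm with $Q$ products has $q(\hat x)\le n^{-0.9}$ w.h.p.*

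The matching method applies to general channels with $K\ge2$ outputs. Choose a basis $T_1,\dots,T_{K-1}$ of the centered functions of $y$ that is orthonormal for the empirical law of the observations. Let $D_k=\operatorname{Diag}(T_k(y_\mu))$ and $D(\theta)=\sum_k\theta_kD_k$. For $d$ even and $\theta$ uniform on the unit sphere of $\mathbb R^{K-1}$, define
$$\overline M=\mathbb E_\theta\Big[\big((W-I)D(\theta)\big)^d\Big],\qquad \gamma_d=\mathbb E\,\theta_1^d=\prod_{j=0}^{d/2-1}\frac{1+2j}{K-1+2j},\qquad B=\binom{K+d}{d}.\tag{4}$$
Thus $\overline M$ is the $d$-th power of (1), averaged over a random guess for $v-1$. It does not depend on the channel.

**Theorem 3 (A channel-free method).** *There is an absolute $c_0>0$ with the following property. Fix $\delta>0$ and assume Hypothesis 1. Let the channel, which may depend on $n$, have $K$ outputs, each with $\pi(y)\ge n^{-c_0}$ and $v(y)\le C_0$. Assume that $\alpha,B\le n^{c_0}$ and*
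$$s\,\gamma_d^{1/d}\ge1+\delta .\tag{5}$$
*Then power iteration on $\overline M$ gives $q(\hat x)\ge1/C$ w.h.p., using at most $CB\log n$ products, where $C=C(\delta,C_0)$.*

**Corollary 4 (The trade-off).** *For each $\delta>0$ there are $c,C>0$ such that the following holds in the model of Theorem 2. Assume that $(1+\delta)\alpha_{\rm WR}\le\alpha\le\sqrt N$, $N\le n^c$ and $\log\log n\le\mathcal E\le c\log n$. Then weak recovery is possible with $e^{C\mathcal E}$ products and impossible with $e^{c\mathcal E}$ products.*

These statements have several consequences.

- **A fixed finite channel need not be known.** For fixed $K$ we have $\gamma_d^{1/d}\to1$ as $d\to\infty$. Hence, given $K$ and $\delta$, one matrix $\overline M$ achieves weak recovery in $O(\log n)$ products for every fixed $K$-output channel with $s\ge1+2\delta$.
- **This breaks down at $\log n$ outputs.** In (3), fix any $\alpha>\alpha_{\rm WR}$ and let $N\le n^{1/200}$. Then $n^{o(1)}$ products suffice if and only if $N=o(\log n)$. With known polarities, $O(\log n)$ products suffice for every $N$, by Theorem 3 with $K=2$.
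- **The threshold can diverge.** Let $N=n^{\epsilon}$ with $\epsilon$ small. Then $n^{1/200}$ products fail when $\alpha$ is a small multiple of $\sqrt N$. Taking $d=2$, $O(N^2\log n)$ products succeed when $\alpha$ is a large multiple of $\sqrt N$.
- **Averaging improves on guessing.** A random $\theta$ satisfies (2) with probability at most $2e^{-(K-1)/(2s)}$. For large $s\le\sqrt K$, the exponent in the cost of averaging is only $O(K\log s/s^2)$.
- **The obstacle is not statistical.** For fixed $\alpha$ and $N=o(n)$, exhaustive search with access to all of $\Phi$ matches the overlap of the known-channel spectral method (Appendix C.2).

The unknown pair $(X^\star,\sigma)$ behaves like a rank-one tensor $X^\star\otimes X^\star\otimes\sigma$. The matrix (4) is modeled on the Kikuchi and bosonic hierarchies for tensor PCA [WEM19, Has20], which trade running time against signal strength in a similar way. In our setting, Theorem 2 shows that no adaptive strategy improves the trade-off beyond the constant in the exponent.

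Section 2 proves Theorem 3 and Section 3 proves Theorem 2. The concentration and likelihood estimates are in Appendices A and B, and Corollary 4 is proved in Appendix C.

**Notations –** We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. In Section 2 and Appendix A, constants may depend on $\delta$ and $C_0$, and $\tilde O(\cdot)$ hides a factor $n^{C'c_0}$ with $C'$ absolute. We choose $c_0$ so that all such factors are at most $n^{0.01}$.

## 2 Averaging linearized message passing

### 2.1 The algorithm and its triangular form

Let $H=W-I$ and $M_\theta=HD(\theta)$. For a vector $p$, the map $\theta\mapsto M_\theta^jp$ is a homogeneous polynomial with $\binom{K-2+j}{j}$ vector coefficients. To obtain them from those of degree $j-1$, multiply by $D(\theta)$, collect monomials, and apply $H$ once per coefficient. One application of $\overline M$ therefore costs at most $2B$ products. We also note that
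$$1/\gamma_d\le\prod_{j<d/2}\frac{K-1+j}{1+j}\le B.\tag{6}$$
The algorithm draws a standard Gaussian $p_0\in\mathbb R^m$ and returns
$$\hat x=\Phi^\top\overline M^{\,3t}p_0,\qquad t=\lceil C(\delta)\log n\rceil .$$

For the analysis, put $\hat z=z/|z|$, $\kappa'=\hat z^\top H\hat z$ and $\beta_k=\hat z^\top D_k\hat z$. The next lemma is proved in Appendix A.

**Lemma 5.** *Under the assumptions of Theorem 3, the following hold w.h.p., uniformly over unit $\theta$.*

*(a) The ratios $\kappa'/\kappa$, $|\beta|^2/\chi$ and $|z|^2/m$ are $1+o(1)$. Moreover, $1/2\le\kappa=\tilde O(1)$, $\|H\|\le C\kappa$, $|D(\theta)\hat z|\le C$ and $\|D(\theta)\|=\tilde O(1)$.*

*(b) There is an orthogonal sum $F=F_-\oplus F_0\oplus F_+$, with $F_0=\mathbb R\hat z$, that contains $p_0$ and every input and output of $H$ in the computation of $\overline M^{\,3t}p_0$ and $\overline M^{\,3t}\hat z$. The three projections satisfy*
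$$\|(P_++P_0)D(\theta)P_+\|+\|(P_-+P_0)HP_-\|=\tilde O(n^{-1/2}),$$
$$\|HP_-\|^2\le(1+o(1))\kappa,\qquad \Big|\sum_kD_k\xi_k\Big|^2\le(1+o(1))\sum_k|\xi_k|^2\quad\text{for all }\xi_k\in F_+.$$

Compressing $H$ and $D(\theta)$ to $F$ does not change these two computations. Write $M_\theta^F$ and $\overline M^F$ for the operators built from the compressions.

Now delete the blocks $(+,+),(+,0),(0,+)$ of the compressed $D(\theta)$, and the blocks $(-,-),(-,0),(0,-)$ of the compressed $H$. Let $\tilde M_\theta$ be the resulting product, so that $\|M_\theta^F-\tilde M_\theta\|=\tilde O(n^{-1/2})$. In the order $(-,0,+)$,
$$\tilde M_\theta=\begin{pmatrix}H_{-+}D_{+-}(\theta)&0&0\\ *&\kappa'\langle\theta,\beta\rangle&0\\ *&H_{+0}\langle\theta,\beta\rangle+H_{+-}D_{-0}(\theta)&H_{+-}D_{-+}(\theta)\end{pmatrix}.\tag{7}$$
The two outer diagonal blocks play the roles of the annihilation and creation operators in the proof of Haagerup's inequality [Haa79].

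Let $A_k=H_{+-}(D_k)_{-+}$. By Lemma 5(b) and induction on $i$, there is $\omega_0\ge\|HP_-\|$, with $\omega_0^2=(1+o(1))\kappa$, such that
$$\Big|\sum_{k_1,\dots,k_i}A_{k_1}\cdots A_{k_i}\,\xi_{k_1\dots k_i}\Big|\le\omega_0^i\Big(\sum|\xi_{k_1\dots k_i}|^2\Big)^{1/2}\tag{8}$$
for all vectors $\xi_{k_1\dots k_i}\in F_+$. The same bound holds on $F_-$ for the transposed upper-left blocks $(D_k)_{-+}H_{+-}$.

Put $\omega_1=\kappa'|\beta|$. Then $\omega_1^2/\omega_0^2=(1+o(1))s$, and (5) gives
$$\varrho:=(\omega_0/\omega_1)\,\gamma_d^{-1/(2d)}\le(1+\delta)^{-1/3}.$$

### 2.2 The effect of the average

Rotate the basis $(T_k)$ so that $\langle\theta,\beta\rangle=|\beta|\theta_1$, and let $\theta'$ be an independent copy of $\theta$. Since $d$ is even, Hölder's inequality gives, for $0\le i\le d$,
$$\big\|\mathbb E\,\theta_1^{d-i}\theta^{\otimes i}\big\|_F^2=\mathbb E\big[(\theta_1\theta_1')^{d-i}\langle\theta,\theta'\rangle^i\big]\le\gamma_d^{\,2-i/d}.\tag{9}$$
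Set $\lambda=\omega_1^d\gamma_d$ and write
$$\frac1\lambda\,\mathbb E\tilde M_\theta^d=\begin{pmatrix}Y_-&0&0\\ u^\top&1&0\\ Z&w&Y_+\end{pmatrix}.\tag{10}$$
By (8) and (9) with $i=d$, we have $\|Y_\pm\|\le\varrho^d\le\varrho$. Next, (7) gives
$$\lambda w=\sum_{i=0}^{d-1}\mathbb E\Big[\Big(\sum_k\theta_kA_k\Big)^i\big(H_{+0}|\beta|\theta_1+H_{+-}D_{-0}(\theta)\big)(\omega_1\theta_1)^{d-1-i}\Big].$$
We apply (8) and (9) with $i$ free indices for the first term and $i+1$ for the second. This yields
$$|w|\le\sum_{i\ge0}\Big(\frac{\|H\|}{\kappa'}\varrho^i+\sup_{|\theta|=1}|D(\theta)\hat z|\;\varrho^{i+1}\Big)\le C.\tag{11}$$

The diagonal blocks of (7) have norm at most $\omega_1$, and each term of a power of (7) contains at most two off-diagonal blocks. Hence $\|\tilde M_\theta^j\|=\tilde O(1)\omega_1^j$ for $j\le d$. By (6), the matrix (10) has norm $\tilde O(1)$.

Summing geometric series, the $j$-th power of (10) is $\psi\varphi^\top+\tilde O(1)(1+j)\varrho^j$ in operator norm, where
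$$\psi=\hat z+(I-Y_+)^{-1}w,\qquad\varphi=\hat z+(I-Y_-^\top)^{-1}u.$$
We have $\hat z^\top\psi=\varphi^\top\hat z=\varphi^\top\psi=1$ and $|\varphi|=\tilde O(1)$. By (11), $|\psi|\le C$.

To restore the deleted blocks we use an elementary bound. Suppose that $\|A^i\|\le\Gamma$ for $0\le i\le j$, that $\|A'-A\|\le\epsilon$, and that $j\Gamma\epsilon\le1$. Expanding the power gives
$$\|A'^j-A^j\|\le\Gamma\big((1+\Gamma\epsilon)^j-1\big)\le2j\Gamma^2\epsilon.$$
Apply this first to $\tilde M_\theta/\omega_1$ with $j=d$. With (6), it shows that $\overline M^F/\lambda$ is within $\tilde O(n^{-1/2})$ of (10). Apply it again to (10) with $j=t$. For $C(\delta)$ large enough we obtain
$$\mathcal N:=(\overline M^F/\lambda)^t=\psi\varphi^\top+E,\qquad\|E\|=\tilde O(n^{-1/2}).\tag{12}$$

### 2.3 Power iteration from a random start

By (12), w.h.p. $\hat z^\top\overline M^{\,3t}\hat z=\lambda^{3t}\hat z^\top\mathcal N^3\hat z\ge\lambda^{3t}/2$. Neither $\hat z^\top\overline M^{\,3t}\hat z$ nor $\lambda$ depends on $p_0$. Given $(\Phi,X^\star,y)$ satisfying this inequality, $\hat z^\top\overline M^{\,3t}p_0$ is a centered Gaussian with standard deviation at least $\lambda^{3t}/2$. Writing $p_i=\mathcal N^ip_0$, it follows that $|p_3|\ge n^{-0.6}|p_0|$ w.h.p.

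Some $i\in\{0,1,2\}$ then has $|p_{i+1}|\ge n^{-0.2}|p_i|$. For such an $i$, (12) gives
$$p_{i+1}/|p_{i+1}|=\pm\psi/|\psi|+\tilde O(n^{-0.3}).$$
The next growth ratio is then $1+o(1)$, so the same conclusion propagates to $p_3$. Hence $|\langle\hat z,p_3\rangle|\ge|p_3|/C$. Since $\hat x$ is proportional to $\Phi^\top p_3$,
$$q(\hat x)=\frac{\langle z,p_3\rangle^2}{n\,p_3^\top Wp_3}\ge\frac{|z|^2}{C^2\,n\,C_0\alpha}=\frac{1+o(1)}{C^2C_0}.$$
This proves Theorem 3. ∎

## 3 The lower bound

We show that the overlaps of any adaptive algorithm obey a linear recursion as long as they are small. While they are small, the algorithm learns essentially nothing about $\sigma$. Finally, a recursion chosen independently of $\sigma$ cannot amplify the overlaps unless its dimension is exponential in $\mathcal E$. The use of stopped likelihood ratios follows [SER18].

### 3.1 The transcript

We condition on the algorithm's random seed and append its output as a last request $\Phi\hat x$. From now on $Q$ includes this request. Set
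$$R=n^{0.04},\qquad\eta=n^{-2},\qquad X=\sqrt{1-\eta^2}\,X^\star .$$
We replace $z$ by $\Phi X/\sqrt n+\eta\xi$, with $\xi$ an independent standard Gaussian vector. This changes $y$ with probability $O(m\eta\log n)=o(1)$. The new $z$ is standard Gaussian and independent of $X$.

For fixed $\sigma$, let $\mathbb P$ be the resulting law. Let $\mathbb P_0$ be the law with the same marginal for $(X,z,y)$, but with $\Phi$ independent of them.

We may assume that the *forward* queries $w_t\in\mathbb R^n$ are orthonormal, and likewise the *backward* queries $u_t\in\mathbb R^m$. Let $\mathcal W_t$ and $\mathcal U_t$ be their spans up to time $t$. The only new part of the $t$-th answer is the *response*
$$g_t=P_{\mathcal U_{t-1}}^\perp\Phi w_t\qquad\text{or}\qquad r_t=P_{\mathcal W_{t-1}}^\perp\Phi^\top u_t.$$
The *transcript* consists of $y$ and the responses. Under $\mathbb P_0$, each response is standard Gaussian on its subspace given the past. Also, the $y_\mu$ are independent and uniform, so the law of the transcript under $\mathbb P_0$ does not depend on $\sigma$.

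Let $V=\operatorname{Diag}(v(y_\mu))$ and $D=V-I$. We call a list of responses *regular* if $\|g_i\|_\infty\le\log n$ and
$$|\langle g_i,g_j\rangle-m\delta_{ij}|,\quad|\langle g_i,Dg_j\rangle|,\quad|\langle r_i,r_j\rangle-n\delta_{ij}|\ \le\ n^{0.55}$$
for all its indices. Under $\mathbb P_0$ the full list is regular w.h.p. This follows from the tail bounds for linear and quadratic Gaussian forms, since the codimensions are at most $Q$ and $\operatorname{Tr}D=O(\sqrt m\log n)$ w.h.p.

### 3.2 Linearization of an arbitrary algorithm

Define the overlaps $a_t$ and the fields $p_t,h_t$ recursively by
$$a_t=\begin{cases}\langle w_t,X\rangle&t\text{ forward},\\ \langle u_t,z-p_{t-1}\rangle&t\text{ backward},\end{cases}\qquad p_t=\sum_{\substack{j\le t\\ \text{forward}}}\frac{a_jg_j}{\sqrt n},\qquad h_t=\sum_{\substack{j\le t\\ \text{backward}}}\frac{a_jr_j}{\sqrt n}.$$
Let $J$ be the strictly lower triangular $Q\times Q$ matrix whose only nonzero entries are, for $j<t$,
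$$J_{tj}=\begin{cases}\langle w_t,r_j\rangle/\sqrt n&t\text{ forward},\ j\text{ backward},\\ \langle u_t,Dg_j\rangle/\sqrt n&t\text{ backward},\ j\text{ forward}.\end{cases}$$
The vector $e=(I-J)a$ has entries
$$e_t=\langle w_t,X-h_{t-1}\rangle\qquad\text{or}\qquad e_t=\langle u_t,z-Vp_{t-1}\rangle.\tag{13}$$
Call $z$ *typical* if $\big||z|^2-m\big|\le n^{0.55}$. Let $\mathcal G_t$ be the event that $z$ is typical, the first $t-1$ responses are regular, and $\sum_{j<t}a_j^2\le R$.

**Proposition 6.** *For large $n$, all $\sigma$ and all $t\le Q$, we have $\mathbb P(\mathcal G_t,\ e_t^2>50\,Q\log n)\le1/n$.*

Let $\mathcal B_t$ be the event that the first $t-1$ responses are not regular, or that the leading $t\times t$ block of $(I-J)^{-1}$ has norm larger than $\alpha Q\log^2n$. Let $t_*$ be the first $t$ at which $\mathcal B_t$ holds, $z$ is atypical, or $\sum_{j\le t}a_j^2>R$.

Whether $t_*\le t$ is decided before response $t$ is drawn. We can therefore define a law $\tilde{\mathbb P}$ that draws the responses $t<t_*$ as under $\mathbb P$, and all later responses as under $\mathbb P_0$.

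**Proposition 7.** *The laws of the transcript under $\tilde{\mathbb P}$ and $\mathbb P_0$ are at total variation distance $o(1)$, uniformly in $\sigma$.*

Both propositions are proved in Appendix B.

### 3.3 Amplification without knowing the polarities

The exponent $\mathcal E$, including its logarithm, comes from the following inequality.

**Lemma 8.** *Let $\Gamma_1,\dots,\Gamma_N$ be square matrices of size at most $Q$ with $\sum_k\Gamma_k\Gamma_k^\top\preceq I$, and let $\Gamma(\sigma)=N^{-1/2}\sum_k\sigma_k\Gamma_k$. For uniform $\sigma$ and $j\ge1$,*
$$\mathbb E\|\Gamma(\sigma)^j\|_F^2\le Q^2\,4^j\max_{1\le\ell\le\min(j,N)}(\ell/N)^{(j+\ell)/2}.$$

*Proof.* The assumption says that $|\sum_k\Gamma_k\xi_k|^2\le\sum_k|\xi_k|^2$ for all vectors $\xi_k$. We identify a vector-valued polynomial $f=\sum_{|S|=i}f_S\prod_{k\in S}\sigma_k$ with the matrix whose columns are the $f_S$. Then $\mathbb E|f|^2=\|f\|_F^2$.

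We have $\Gamma(\sigma)f=f^\uparrow+f^\downarrow$, where the two parts have degrees $i+1$ and $i-1$ and
$$f^\uparrow_S=N^{-1/2}\sum_{k\in S}\Gamma_kf_{S\setminus k},\qquad f^\downarrow_S=N^{-1/2}\sum_{k\notin S}\Gamma_kf_{S\cup k}.$$
Applying the assumption to each column gives
$$\|f^\uparrow\|_F^2\le\|f\|_F^2,\qquad\|f^\downarrow\|_F^2\le\tfrac iN\|f\|_F^2.\tag{14}$$
For a coefficient vector $x$, we have $f^\uparrow x=N^{-1/2}\sum_k\Gamma_kfx^{(k)}$ with $x^{(k)}_S=x_{S\cup k}1_{k\notin S}$, and $\sum_k|x^{(k)}|^2=(i+1)|x|^2$. For $f^\downarrow$ the same formula holds with $x^{(k)}_S=x_{S\setminus k}1_{k\in S}$, and $\sum_k|x^{(k)}|^2\le N|x|^2$. Therefore
$$\|f^\uparrow\|^2\le\tfrac{i+1}N\|f\|^2,\qquad\|f^\downarrow\|^2\le\|f\|^2.\tag{15}$$

Start from a constant unit vector $f$, and expand $\Gamma(\sigma)^jf$ into at most $2^j$ paths of up and down steps. Consider a path that reaches its maximal degree $\ell$ at time $j_1$.

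- Up to time $j_1$ it has $(j_1+\ell)/2$ up steps. Here we use (15).
- At time $j_1$ we use $\|\cdot\|_F^2\le Q\|\cdot\|^2$, since the matrix has at most $Q$ rows.
- Afterwards it has at least $(j-j_1)/2$ down steps. Here we use (14).

The squared Frobenius norm of the path is thus at most $Q(\ell/N)^{(j+\ell)/2}$. We conclude by the triangle inequality over paths and a sum over the basis vectors $f$. ∎

**Proposition 9.** *Under the assumptions of Theorem 2, $\mathbb E_\sigma\,\mathbb P_0\big(\bigcup_{t\le Q}\mathcal B_t\big)=o(1)$.*

*Proof.* Regularity was treated in Section 3.1, so it remains to bound $\|(I-J)^{-1}\|$. Let $J_1$ be the block of $J$ with forward rows and backward columns, and let $J_2$ be the opposite block. Since $\langle w_t,r_j\rangle=0$ for $j>t$, the block $J_1$ is the full matrix $(\langle w_t,r_j\rangle/\sqrt n)$. By regularity, $\|J_1\|\le1+o(1)$.

Write $D=\sqrt\chi\sum_k\sigma_k\Delta_k$ with $\Delta_k=\operatorname{Diag}(b_\mu1_{k_\mu=k})$. Then
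$$J_2=\sqrt{\frac{\alpha\chi}N}\sum_k\sigma_k\Gamma'_k,\qquad(\Gamma'_k)_{tj}=\sqrt{\frac Nm}\,\langle u_t,\Delta_kg_j\rangle\,1_{j<t}.$$
The $\Delta_k$ have orthogonal ranges. The Gaussian tail bounds also give $\langle g_i,\Delta_k^2g_j\rangle=(m/N)\delta_{ij}+O(n^{0.55})$ for all $i,j,k$, w.h.p. Without the indicator $1_{j<t}$, the block row $[\Gamma_1'\cdots\Gamma_N']$ would therefore have norm at most $1+o(1)$.

The indicator removes entries in which $g_j$ is drawn after $u_t$. Their expected sum of squares is at most $Q^2N/m=o(1)$. So the bound $1+o(1)$ holds w.h.p. with the indicator as well.

On this event, $\|J_2\|\le2\sqrt\alpha$ and $A:=J_1J_2=2\sqrt\alpha\,\Gamma(\sigma)$, where the $\Gamma_k$ satisfy the assumption of Lemma 8. They are functions of the transcript, so under $\mathbb P_0$ they are independent of $\sigma$. Put
$$\ell_0=\frac N{256e^6\alpha^2},\qquad j_0=\lfloor\ell_0\log(N/\ell_0)\rfloor.$$
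For $1\le j\le j_0$, Lemma 8 gives
$$\mathbb E_\sigma\|A^j\|^2\le Q^2e^{-3j}\max_{1\le\ell\le j}(\ell/\ell_0)^{j/2}(\ell/N)^{\ell/2}\le Q^2e^{-3j}.$$
For the last step, $\log x\le x/e$ gives $(\ell/\ell_0)^{j/2}\le(N/\ell_0)^{\ell/(2e)}$. Also $\ell/N\le j_0/N\le(\ell_0/N)^{1/2}$, which gives $(\ell/N)^{\ell/2}\le(N/\ell_0)^{-\ell/4}$.

With $c=1/(512e^6)$ in Theorem 2, we have $j_0\to\infty$ and $Q\le e^{j_0}$ for large $n$. By Markov's inequality, w.h.p. $\|A^{j_0}\|\le1/2$ and $\sum_{j<j_0}\|A^j\|\le Q\log n$. Hence $\|(I-A)^{-1}\|\le2Q\log n$. Block inversion now yields
$$\|(I-J)^{-1}\|\le1+(1+\|J_1\|)(1+\|J_2\|)\,\|(I-A)^{-1}\|\le\alpha Q\log^2n.\qquad∎$$

### 3.4 Proof of Theorem 2

The laws $\mathbb P$ and $\tilde{\mathbb P}$ agree until response $t_*$ is drawn. For fixed $\sigma$, the events $\mathcal B_t$ depend only on the transcript. By Proposition 7,
$$\mathbb P(t_*\le Q,\ \mathcal B_{t_*})\le\tilde{\mathbb P}\Big(\bigcup_t\mathcal B_t\Big)\le\mathbb P_0\Big(\bigcup_t\mathcal B_t\Big)+o(1).$$
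By Proposition 9, the average of this over $\sigma$ is $o(1)$. Also, $z$ is typical w.h.p.

Suppose now that $t_*\le Q$, that $z$ is typical and that $\mathcal B_{t_*}$ fails. Then $\mathcal G_t$ holds for all $t\le t_*$. By Proposition 6, outside an event of probability $Q/n$,
$$\sum_{t\le t_*}a_t^2\le(\alpha Q\log^2n)^2\cdot50\,Q^2\log n=O(n^{0.03}\log^5n)<R.$$
This contradicts the definition of $t_*$. Hence $t_*>Q$ w.h.p. The output lies in $\mathcal W_Q$, so $(1-\eta^2)\,n\,q(\hat x)\le R$, which gives $q(\hat x)\le n^{-0.9}$. ∎

## 4 Perspectives

- The constants in the exponents of Corollary 4 do not match, and we have not optimized the range $Q\le n^{1/200}$.
- Theorem 2 concerns real Gaussian matrices accessed through products. It says nothing about polynomial-time algorithms that read the whole matrix. The analogy with tensor PCA suggests that they also fail for fixed $\alpha$ and $N\gg\log n$.
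- Theorem 3 gives a constant overlap. We have not shown that the overlap of the Bethe Hessian can be reached with the same number of products.

## Appendix A: Proof of Lemma 5

Write $\Phi/\sqrt n=OSO'^\top$, where $O$ and $O'$ are Haar distributed and $O,S,O'$ are independent. Let $\Lambda=SS^\top$.

### A.1 The scalar quantities

Since $s>1$ and $\chi\le2$, we have $\kappa\ge1/2$. Since $W$ has rank at most $n$,
$$(\operatorname{Tr}W)^2/n\le\operatorname{Tr}W^2\le\|W\|\operatorname{Tr}W.$$
It follows that $\alpha/4\le\kappa\le2C_0\alpha$ for large $n$. In particular, $\|H\|\le C\kappa$ and $\alpha$ is bounded below.

The vector $O'^\top X^\star$ is uniform on a sphere and independent of $S$. Chebyshev's inequality shows that $|z|^2$ and $z^\top Wz$ equal $\operatorname{Tr}W$ and $\operatorname{Tr}W^2$ up to factors $1+O(n^{-0.4})$, w.h.p. This gives the claims on $|z|^2$ and $\kappa'$.

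Given its norm, $z$ is uniform on a sphere. By [DF87], two coordinates of a uniform point on the sphere of radius $\sqrt m$ in $\mathbb R^m$ are within total variation $O(1/m)$ of two independent standard normals. Pairs of coordinates of $z$ are therefore within $O(n^{-0.4})$ of that law. We truncate $z_\mu^2$ at $\log^2n$, which w.h.p. changes nothing, and use Chebyshev's inequality and a union bound over the outputs. W.h.p., for every output $y$,
$$\tfrac1m\sum_\mu1_{y_\mu=y}=\pi(y)+O(n^{-0.1}),\qquad\sum_\mu\hat z_\mu^21_{y_\mu=y}=\pi(y)v(y)+O(n^{-0.1}).$$
Call these two sums $\hat\pi(y)$ and $\hat\pi(y)\hat v(y)$. For unit $\theta$,
$$|\beta|^2=\sum_y\hat\pi(y)(\hat v(y)-1)^2,\qquad|D(\theta)\hat z|^2\le\max_y\hat v(y),\qquad\|D(\theta)\|^2\le\max_y1/\hat\pi(y).$$
Since $\pi(y)\ge n^{-c_0}$ and $1/\chi\le\kappa=\tilde O(1)$, part (a) follows.

### A.2 Revealing the Haar matrix

We use the conditioning technique of [Bol14, RSF19]. Condition on $S,O',X^\star,z,y,p_0$. Then $O$ is Haar distributed subject to $Oe_0=f_0$, where $f_0=\hat z$ and $e_0=SO'^\top X^\star/|z|$.

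First request $O^\top p_0$. Then carry out the two computations, implementing each application of $H=O(\Lambda-I)O^\top$ by one request to $O^\top$ and one to $O$. We maintain orthonormal families $(e_j)$ and $(f_j)$ with $Oe_j=f_j$. A request inside the current span reveals nothing. Any other request adds one pair, in one of two ways.

- For a request to $O$, $e_j$ is its normalized residual, and $f_j$ is uniform on the unit sphere orthogonal to the earlier $f_i$. We give $j$ the label $+$.
- For a request to $O^\top$, $f_j$ is its normalized residual, and $e_j$ is uniform on the unit sphere orthogonal to the earlier $e_i$. We give $j$ the label $-$.

Let $F_\pm$ be spanned by the $f_j$ with label $\pm$. Then $F$ contains the required vectors and has dimension $O(B\log n)=\tilde O(1)$.

Let $A$ be a symmetric matrix fixed by the conditioning, with $\|A\|=\tilde O(1)$. By concentration on the sphere, with probability at least $1-n^{-2}$,
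$$f_i^\top Af_j=\delta_{ij}\tfrac1m\operatorname{Tr}A+\tilde O(n^{-1/2})\qquad\text{for all }j\text{ labeled }+\text{ and all }i\le j.$$
The same holds for $e_i^\top Ae_j$ when $j$ is labeled $-$. We apply the first statement to all $D_k$ and $D_kD_l$, and the second to $\Lambda-I$ and $(\Lambda-I)^2$. The resulting matrices have $\tilde O(1)$ entries, so these entrywise estimates give the operator bounds in (b). ∎

## Appendix B: The likelihood of the transcript

### B.1 One response

Put $\tau_t^2=1-|P_{\mathcal W_t}X|^2/n$. The residual $z^{(t)}=P^\perp_{\mathcal U_t}(z-p_t)$ satisfies
$$z^{(t)}=P^\perp_{\mathcal U_t}\Phi P^\perp_{\mathcal W_t}X/\sqrt n+\eta P^\perp_{\mathcal U_t}\xi.$$
Given $(X,z,y)$ and the first $t$ responses, the pair $(P^\perp_{\mathcal U_t}\Phi P^\perp_{\mathcal W_t},\,P^\perp_{\mathcal U_t}\xi)$ is standard Gaussian conditioned on this identity. This follows by induction from Gaussian conditioning, because each query is a function of the past.

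We can thus compute the likelihood ratio $L_t$ of response $t$ under $\mathbb P$ against $\mathbb P_0$, given $(X,z,y)$ and the past. For $\zeta,\zeta'$ in a $k$-dimensional space, let
$$\log\mathcal K_\rho(\zeta,\zeta')=-\frac k2\log(1-\rho^2)+\frac{2\rho\langle\zeta,\zeta'\rangle-\rho^2(|\zeta|^2+|\zeta'|^2)}{2(1-\rho^2)}.\tag{16}$$
The kernel $\mathcal K_\rho$ is the density of two $\rho$-correlated standard Gaussian vectors relative to independent ones. With $\tau=\tau_{t-1}$,
$$L_t=\begin{cases}\mathcal K_{a_t/(\tau\sqrt n)}\big(g_t,\,z^{(t-1)}/\tau\big)&t\text{ forward},\\[4pt] \dfrac\tau\eta\exp\Big(\dfrac{a_t^2}{2\tau^2}-\dfrac{(a_t-\langle r_t,X\rangle/\sqrt n)^2}{2\eta^2}\Big)&t\text{ backward}.\end{cases}\tag{17}$$

Each forward response is orthogonal to the earlier backward queries. Hence the coordinates of $P_{\mathcal U_j}(z-p_j)$ are the backward overlaps $a_i$, $i\le j$. Also $z-z^{(j)}=P_{\mathcal U_j}(z-p_j)+p_j$. On $\mathcal G_t$, for $j<t$, it follows that
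$$\tau_j^2=1-O(n^{-0.96}),\qquad|p_j|+|z-z^{(j)}|=O(n^{0.03}),\qquad\|p_j\|_\infty\le n^{-0.47}.\tag{18}$$

### B.2 Proof of Proposition 6

Work on $\mathcal G_t$, and write $p=p_{t-1}$ and $h=h_{t-1}$. Let $j<t$ be forward. The dimension $k$ and the squared norms of both arguments of $\mathcal K$ in (17) are $m+O(n^{0.55})$. By regularity, $a_j\langle g_j,p_{j-1}\rangle/\sqrt n=O(n^{-0.4})$. Substituting in (16) gives
$$\log L_j=a_j\langle g_j,z\rangle/\sqrt n-\alpha a_j^2/2+O(n^{-0.4}).$$
For backward $j<t$, the inequality $-x^2/(2\eta^2)\le-a_jx+\eta^2a_j^2/2$ gives
$$\log L_j\le2\log n+a_j\langle r_j,X\rangle/\sqrt n-a_j^2/2+O(n^{-0.4}).$$
Regularity also gives $p^\top Vp=\alpha\sum_{\rm forward}a_j^2+o(1)$ and $|h|^2=\sum_{\rm backward}a_j^2+o(1)$. Therefore
$$\prod_{j<t}L_j\le2n^{2Q}\,\Psi,\qquad\Psi=\exp\Big(\langle p,z\rangle-\tfrac12p^\top Vp+\langle h,X\rangle-\tfrac12|h|^2\Big).\tag{19}$$

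In the definitions of $p$ and $h$, round $a_1,\dots,a_{t-1}$ toward zero to multiples of $n^{-2}$. This changes $\log\Psi$ and the expressions (13) by $o(1)$, and it preserves the bounds on $p$ in (18). There are at most $n^{3Q}$ rounded vectors.

Fix one rounded vector and condition on a regular transcript up to time $t-1$. Then $p$, $h$ and query $t$ are deterministic. Under $\mathbb P_0$, $X$ still has its prior law and is independent of $z$, and the $z_\mu$ are independent with their laws given $y_\mu$.

Both priors satisfy $\mathbb Ee^{\langle x,X\rangle}\le e^{|x|^2/2}$ for all $x$. Hence, for a unit vector $w$ and $\vartheta\in\mathbb R$,
$$\log\mathbb E\,e^{\langle h+\vartheta w,X\rangle}\le\tfrac12|h|^2+\vartheta\langle w,h\rangle+\vartheta^2.$$

Next let $\phi_\mu(x)=\log\mathbb E[e^{xz_\mu}|y_\mu]$. This function is even and smooth, so $\phi_\mu(x)=v(y_\mu)x^2/2+O(x^4)$ and $\phi_\mu'(x)=v(y_\mu)x+O(|x|^3)$ near zero. Its second derivative is the variance of a normal law with mean $x$ and variance $1$, conditioned on $[-z_\circ,z_\circ]$ or on its complement. The complement has probability at least $1/2$, so $\phi_\mu''\le2$ in both cases. For a unit vector $u$, expanding around the coordinates of $p$ and using (18) gives
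$$\log\mathbb E\big[e^{\langle p+\vartheta u,z\rangle}\,\big|\,y\big]\le\tfrac12p^\top Vp+\vartheta\langle u,Vp\rangle+\vartheta^2+o(1)(1+|\vartheta|).$$

For either kind of query, the rounded quantities thus satisfy
$$\mathbb E_0[\Psi e^{\vartheta e_t}]\le\exp\big(\vartheta^2+o(1)(1+|\vartheta|)\big).$$
Let $x^2=50Q\log n$ and take $\vartheta=\pm x/2$. Then $\mathbb E_0[\Psi1_{|e_t|>x-1}]\le2e^{-x^2/5}=2n^{-10Q}$. Summing over the rounded vectors and using (19), the probability in Proposition 6 is $O(n^{-5Q})$. ∎

### B.3 Proof of Proposition 7

Let $(X,z)$ and $(X',z')$ be independent copies given $y$, and mark quantities computed from the second copy with a prime. The $\chi^2$-divergence between the two transcript laws, plus one, equals
$$\mathbb E_0\Big[\prod_{t<t_*}L_t\prod_{t<t_*'}L_t'\Big],\tag{20}$$
where the products range over $t\le Q$.

Let $K_t$ be the expectation of the combined $t$-th factor, given both copies and the past. If either copy has stopped, then $K_t=1$. Dividing each factor by $K_t$ gives a martingale of mean one. It therefore suffices to bound $\prod_tK_t$ by a function of the two copies whose expectation is $1+o(1)$.

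In (17), $L_t$ is the conditional density of a standard Gaussian variable $\zeta$ given the response, divided by its marginal density. Here $\zeta=z^{(t-1)}/\tau$ for a forward query and $\zeta=a_t/\tau$ for a backward query. Integrating out the response gives $K_t=\mathcal K_{\rho_t}(\zeta,\zeta')$ for $t<\min(t_*,t_*')$, where
$$\rho_t=\frac{a_ta_t'}{n\tau\tau'}\quad\text{(forward)},\qquad\rho_t=\frac{\langle P^\perp_{\mathcal W_{t-1}}X,P^\perp_{\mathcal W_{t-1}}X'\rangle}{n\tau\tau'}\quad\text{(backward)}.$$

**Forward queries.** We have $\sum|\rho_t|\le2R/n$ and $\log K_t\le m\rho_t^2+2|\rho_t\langle\zeta,\zeta'\rangle|$. By (18), $|\langle\zeta,\zeta'\rangle|\le2|\langle z,z'\rangle|+O(n^{0.54})$. The forward factors therefore multiply to at most
$$\exp\big(8n^{-0.96}|\langle z,z'\rangle|+o(1)\big).$$
The variables $z_\mu z'_\mu$ are i.i.d., centered and subexponential, and their law does not depend on $\sigma$. Since $n^{-0.96}\sqrt m\to0$, this bound has expectation $1+o(1)$.

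**Backward queries.** Here $1-\rho_t^2\ge\eta^2$ and $|\rho_t|\le2(|\langle X,X'\rangle|+R)/n$. From (16),
$$\log K_t\le-\tfrac12\log(1-\rho_t^2)+\tfrac12|\rho_t|(\zeta^2+\zeta'^2).$$
If $|\langle X,X'\rangle|\le n^{2/3}$, these bounds sum to $O((Q+R)n^{-1/3})=o(1)$. The opposite case has probability at most $2\exp(-n^{1/3}/2)$, and there they sum to at most $2Q\log n+2R=o(n^{1/3})$. So the product of the backward factors is bounded by a function of $(X,X')$ with expectation $1+o(1)$.

The pairs $(X,X')$ and $(z,z')$ are independent, so (20) is $1+o(1)$. The total variation distance is at most the square root of the divergence. ∎

## Appendix C: Remaining technical points

### C.1 Proof of Corollary 4

Impossibility is Theorem 2. For the upper bound we apply Theorem 3 with $K=2N$, $\pi(y)=1/K$, $v\le2$ and $s=\alpha\chi\ge1+\delta$. It remains to choose $d$.

If $s\ge5$, let $d$ be the smallest even integer that is at least $22K/s^2$. Since $(d-1)!!\ge(d/e)^{d/2}$,
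$$s^2\gamma_d^{2/d}\ge\frac{s^2d}{e(K+d)}\ge4,\qquad\log B\le d\log\big(e(1+K/d)\big)=O\big((1+N/\alpha^2)\log(2\alpha)\big).$$
If $s<5$, (6) gives $\gamma_d^{1/d}\ge(e(1+d/K))^{-K/d}$. An even $d=C(\delta)K$ then gives $s\gamma_d^{1/d}\ge1+\delta/2$ and $\log B=O_\delta(N)$.

In both cases $\log B=O_\delta(\mathcal E)$, because $\alpha\le\sqrt N$. For $c$ small enough, the assumptions $N\le n^c$ and $\mathcal E\le c\log n$ give $\alpha,K,B\le n^{c_0}$. The assumption $\mathcal E\ge\log\log n$ absorbs the factor $\log n$ in the cost. ∎

### C.2 Exhaustive search

This is a standard hold-out argument. Let $\Phi$ be Gaussian, $\alpha$ fixed and $N=o(n)$. Set aside $m'$ rows, with $N\ll m'\ll n$. For each $\sigma'\in\{\pm1\}^N$, run the known-channel spectral method on the other rows as if $\sigma=\sigma'$, and let $\hat x_{\sigma'}$ be its unit output.

Score $\sigma'$ by the average of $\sigma'_{k_\mu}b_\mu\big((\Phi\hat x_{\sigma'})_\mu^2-1\big)$ over the held-out rows. The conditional mean of this score is
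$$\sqrt\chi\;q(\hat x_{\sigma'})\,\langle\sigma,\sigma'\rangle/N\le\sqrt\chi\;q(\hat x_{\sigma'}),$$
with equality at $\sigma'=\sigma$. By Bernstein's inequality and a union bound, all $2^N$ scores are within $o(1)$ of their means w.h.p. The best-scoring candidate therefore has overlap at least $q(\hat x_\sigma)-o(1)$, and $\hat x_\sigma$ is the known-channel estimator at sampling ratio $\alpha-o(1)$.
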